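# RANKING AND SELECTION UNDER INPUT UNCERTAINTY: MINIMAX BUDGET SPLITS FOR NORMAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking and selection budget may have to pay for input data as well as simulation runs. We ask what fraction of the false-selection exponent of the best two-stage split can be guaranteed without knowing the problem. Suppose that each run uses one normal input with unknown mean and known covariance, a run costs $c_0$, and an observation costs $c_1$. Spending the share $\rho=\sqrt{c_1}/(2\sqrt{c_0}+2\sqrt{c_1})$ on data guarantees the fraction $1-\rho$, for any number of systems, any output functions and any given second-stage rule. Already for two systems, no sequential procedure that sees only data and simulation outputs can guarantee more. We also find the exact constants for several normal sources and for procedures that choose the uncertain inputs themselves. For other exponential families, the guarantee $1-\rho$ holds in the limit of small exponents.

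## 1 INTRODUCTION

A simulation study that compares several systems can go wrong because it makes too few runs, or because its input model was fitted to too few observations. When one budget pays for both, ranking and selection (R&S) includes deciding how much data to buy.

Wu and Zhou (2017) formulate this as a two-stage problem: buy data, then simulate at the maximum likelihood estimate (MLE). Their algorithm OCBAIU sets the data size from estimated means, variances and gradients. They ask for a multi-stage version with fast convergence, and whether the probability of false selection (PFS) still decays exponentially. Wu and Zhou (2019) add several input sources and a finite-sample PFS bound. Xu et al. (2020) treat correlated data and common random numbers. Song and Kim (2025) and Wang and Zhou (2025) give sequential procedures guided by problem-dependent target allocations. To our knowledge, this literature does not determine how much of the best PFS exponent a procedure can secure on every problem.

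Without input uncertainty, learning an allocation is known to be costly. No procedure matches the best static exponent on all problems in the settings of Degenne (2023) and Goldberger (2026), and tracking the optimal ratios can even force a zero exponent (Li and Wan 2026). We use the worst-case ratio criterion of Komiyama et al. (2022) and Degenne (2023). Degenne shows that equal allocation among $d$ sampling options retains $1/d$ of the best static exponent, and that this is optimal for some tasks. With data and simulation as the two options, that argument gives $1/2$.

We show that more is possible, because in the model of Wu and Zhou the parameter reaches the output only through the simulated input. For normal inputs with known covariance, a split computed from the unit costs alone attains the best guarantee available to procedures that observe only data and outputs. With one source and equal costs, it spends a quarter of the budget on data and retains $3/4$ of the best exponent. If the uncertain inputs can be chosen while the simulator's other randomness stays hidden, the exact constant becomes $4/5$. In contrast, the allocation formula behind OCBAIU can lose an unbounded factor even when its ingredients are known exactly. All our lower bounds are for normal inputs. For general exponential families we prove the guarantee of the cost-only split for small exponents, and characterize when the PFS decays exponentially.

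## 2 PROBLEM FORMULATION

### 2.1 Two-Stage Formulation

A run of system $i\in\{1,\dots,K\}$ costs $c_0>0$ and returns $h_i(\xi,U)$. The input $\xi=(\xi_1,\dots,\xi_Q)$ has true distribution $F_{\theta^c}$, and an observation of source $q$ costs $c_q>0$. The variable $U$ is uniform on $[0,1]$, drawn afresh in each run, and represents all randomness whose law is known. An *instance* consists of $\theta^c$ and measurable functions $h_1,\dots,h_K$ whose means under $\theta^c$ are finite and have a unique maximizer $b$.

**Assumption 1** The sources are independent. Source $q$ belongs to a minimal exponential family with density $\exp(\theta_q^\top S_q(\xi_q)-A_q(\theta_q))$ and open natural parameter space $\Theta_q\subseteq\mathbb R^{p_q}$.

Assumption 1 holds throughout. We speak of *normal inputs* when $\xi_q\sim\mathcal N(\theta_q,I)$ for all $q$. Known covariances and lognormal inputs with known shape reduce to this case. If a run uses a fixed number $L_q$ of variates from source $q$, we treat them as one input with cost $L_qc_q$. In the normal case, their rescaled mean is $\xi_q$ and the residuals become part of $U$.

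A *second-stage rule* makes at most $R$ runs at one parameter $\theta$. It decides which systems to simulate, and makes its selection $\hat b$, from past outputs and its own randomness. Fix a nonempty set $\Pi_R$ of such rules for every $R$, and let

$$e_R(\theta):=\inf_{\pi\in\Pi_R}\mathbb P_\theta^\pi\{\hat b\ne b\}.\tag{1}$$

Here $b$ is always the best system under $\theta^c$. A singleton $\Pi_R$ describes a specific algorithm. Taking all allocation policies followed by sample-mean selection gives the inner dynamic program in formulation (6) of Wu and Zhou (2017).

A *split* is a positive vector $(n,m)=(n_1,\dots,n_Q,m)$ with $\sum_qc_qn_q+c_0m\le1$. Given a real budget $T$, it buys $N_q=\lfloor n_qT\rfloor$ observations from source $q$ and allows $R=\lfloor mT\rfloor$ runs at the MLE $\hat\theta$. Define

$$\Lambda(n,m):=\liminf_{T\to\infty}-\frac1T\log\mathbb E[e_R(\hat\theta)],\qquad \Lambda^*:=\sup_{(n,m)}\Lambda(n,m).\tag{2}$$

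If the MLE does not exist, any default value may be used, and events $\{\hat\theta\in V\}$ are understood to fail. By the Cauchy–Schwarz inequality, every split satisfies

$$\frac1m>c_0,\qquad \frac1{n_q}+\frac1m\ge C_q:=(\sqrt{c_0}+\sqrt{c_q})^2.\tag{3}$$

Each of these bounds can be approached by a suitable split.

### 2.2 A Minimax Formulation

The best split in (2) depends on the instance. A *procedure* $\mathcal A$ knows only $T$, the costs and the input families. It buys data and makes runs in any adaptive, possibly randomized order, spends at most $T$, and selects a system by any rule. We consider two classes.

- An *output-only* procedure chooses a system and any parameter $\theta$ for each run. It sees only $h_i(\xi,U)$, where $\xi\sim F_\theta$ is drawn afresh.
- An *input-choosing* procedure chooses $\xi$ itself, while $U$ stays hidden. This larger class allows likelihood ratio gradients, importance sampling and reuse of real data as inputs. It contains OCBAIU.

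Let $\Lambda_{\mathcal A}:=\liminf_T-T^{-1}\log\mathbb P\{\hat b\ne b\}$. We say that $\mathcal A$ *guarantees* $\gamma$ if $\Lambda_{\mathcal A}\ge\gamma\Lambda^*$ on every instance. The problem is to find the largest such $\gamma$.

## 3 ALGORITHM

### 3.1 Decay Rate Under Input Uncertainty

Put $G_R(\theta):=-R^{-1}\log e_R(\theta)$ and $G:=\liminf_RG_R$, with values in $[0,\infty]$. Let $A(\theta)=\sum_qA_q(\theta_q)$. For $\alpha>1$, the Rényi divergence of $F_\theta$ from $F_{\theta'}$ is

$$D_\alpha(\theta\|\theta')=\frac{A(\theta'+\alpha(\theta-\theta'))-\alpha A(\theta)+(\alpha-1)A(\theta')}{\alpha-1}.\tag{4}$$

The next lemma is the standard Rényi bound for rare events (see Atar et al. 2015), applied to a false selection.

**Lemma 1** For all $\theta,\theta'$ and $\alpha>1$,

$$G_R(\theta')\le\frac{\alpha}{\alpha-1}G_R(\theta)+D_\alpha(\theta\|\theta'),\tag{5}$$

and the same holds for $G$.

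*Proof.* The selection of a rule is a function of $R$ i.i.d. inputs and of randomness whose law does not depend on $\theta$. Hölder's inequality gives

$$\mathbb P^\pi_\theta\{\hat b\neq b\}\le\big(e^{RD_\alpha(\theta\|\theta')}\,\mathbb P^\pi_{\theta'}\{\hat b\ne b\}\big)^{1-1/\alpha}.$$

Take the infimum over $\pi$, then logarithms, then the lower limit in $R$. □

Let $J_q(\theta_q):=\mathrm{KL}(F_{\theta_q}\|F_{\theta_q^c})$ and $\Psi_{n,m}(\theta):=\sum_qn_qJ_q(\theta_q)+mG(\theta)$.

**Lemma 2** For every split and every compact neighborhood $B$ of $\theta^c$ in the parameter space,

$$\min\Big\{\inf_B\Psi_{n,m},\ \lambda_B\Big\}\le\Lambda(n,m)\le\inf_\theta\Psi_{n,m}(\theta),$$

where $\lambda_B:=\liminf_T-T^{-1}\log\mathbb P\{\hat\theta\notin B\}>0$. For normal inputs, $\Lambda(n,m)=\inf_\theta\Psi_{n,m}(\theta)$.

*Proof.* The map $\nabla A_q$ is a homeomorphism onto an open set, and $\nabla A_q(\hat\theta_q)$ is the sample mean of $S_q$. Its Cramér rate at $\nabla A_q(\theta_q)$ is $J_q(\theta_q)$. By Cramér's theorem (Dembo and Zeitouni 1998), for a product set $V$ every limit point of $-T^{-1}\log\mathbb P\{\hat\theta\in V\}$ is at most $\inf_V\sum_qn_qJ_q$ if $V$ is open, and at least that if $V$ is compact. The same theorem gives $\lambda_B>0$.

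Fix $\alpha>1$ and $\delta>0$. Each $\theta$ has a compact product neighborhood $V_\theta$ on which $D_\alpha(\theta\|\cdot)$, $D_\alpha(\cdot\|\theta)$ and the oscillation of $\sum_qn_qJ_q$ are at most $\delta$. By Lemma 1, on $V_\theta$ and for all $R$,

$$\Big(1-\frac1\alpha\Big)G_R(\theta)-\delta\le G_R\le\frac{\alpha}{\alpha-1}G_R(\theta)+\delta.$$

Thus the exponent of $\mathbb E[e_R(\hat\theta);\hat\theta\in V_\theta]$, defined as in (2), lies between

$$\Big(1-\frac1\alpha\Big)\Psi_{n,m}(\theta)-(1+m)\delta\quad\text{and}\quad\frac{\alpha}{\alpha-1}\Psi_{n,m}(\theta)+m\delta.$$

Use one neighborhood for the upper bound and a finite cover of $B$ for the lower bound. Then let $\delta\to0$ and $\alpha\to\infty$. For normal inputs, $\lambda_B\to\infty$ as $B$ grows through balls. □

**Corollary 1** For every split, $\Lambda(n,m)>0$ if and only if $G(\theta^c)>0$.

*Proof.* Lemma 2 gives $\Lambda(n,m)\le mG(\theta^c)$. Conversely, if $G(\theta^c)>0$, then $2G(\theta)\ge G(\theta^c)-D_2(\theta\|\theta^c)$ is bounded away from zero on a small $B$. □

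Under Assumption 1, therefore, the PFS decays exponentially with input uncertainty exactly when it does so without. This requires no tail condition on the outputs.

### 3.2 A Cost-Only Split

To see where the split comes from, let $Q=1$ and give system $i$ a fixed proportion $w_i$ of the runs. Theorem 1 of Wu and Zhou (2017) approximates the variance of the comparison between $b$ and $i$ by $s^2/N+v^2/R$. Here $s^2$ is the delta-method variance due to the MLE, and $v^2=\sigma_b^2/w_b+\sigma_i^2/w_i$, where $\sigma_i^2$ is the output variance. The Cramér–Rao inequality gives $s\le\sigma_b+\sigma_i\le v$. Hence

$$\frac{s^2}N+\frac{v^2}R=s^2\Big(\frac1N+\frac1R\Big)+(v^2-s^2)\frac1R$$

is a nonnegative combination of the two quantities in (3), divided by $T$. A split that keeps both within a common factor of their infima is within that factor of optimal, whatever $s$ and $v$ are.

For general $Q$, define

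$$\Gamma:=\min_{0<u\le c_0}\Big\{\frac{c_0}u+\sum_{q=1}^Q\frac{c_q}{C_q-u}\Big\}.\tag{6}$$

With $u$ the minimizer, the *cost-only split* is

$$m^\dagger:=\frac1{\Gamma u},\qquad n_q^\dagger:=\frac1{\Gamma(C_q-u)}.\tag{7}$$

The objective in (6) is convex, with derivative $-1/c_0+\sum_q(\sqrt{c_q}+2\sqrt{c_0})^{-2}$ at $c_0$. Hence $u=c_0$ whenever $Q\le4$. For $Q=1$,

$$c_1n_1^\dagger=\rho:=\frac{\sqrt{c_1}}{2(\sqrt{c_0}+\sqrt{c_1})},\qquad \frac1\Gamma=1-\rho.\tag{8}$$

The variance calculation does not control the PFS exponent, which depends on nonlinear effects and on the second-stage rule. The following theorem shows that the same constant applies nevertheless.

**Theorem 1** Let $K$, the instance and the sets $\Pi_R$ be arbitrary.

(a) For normal inputs, $\Lambda(n^\dagger,m^\dagger)\ge\Lambda^*/\Gamma$.

(b) Under Assumption 1, for every $\varepsilon>0$ there is $\lambda_0>0$, depending only on $\varepsilon$, $\theta^c$, the input families and the costs, such that

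$$\Lambda(n^\dagger,m^\dagger)\ge\min\Big\{\frac{\Lambda^*}{(1+\varepsilon)\Gamma},\ \lambda_0\Big\}.$$

*Proof.* Let $\|x\|_q^2=x^\top\nabla^2A_q(\theta^c_q)x$ and $B_r=\{\theta:\max_q\|\theta_q-\theta_q^c\|_q\le r\}$. Put $\chi=\sqrt{1+\varepsilon}$ and $\kappa=\max_qC_q/(C_q-u)$. Choose $r>0$ so that $B_{\kappa r}$ lies in the parameter space and, on this set,

$$\chi^{-1}\nabla^2A_q(\theta_q^c)\preceq\nabla^2A_q(\theta_q)\preceq\chi\nabla^2A_q(\theta_q^c).$$

By Taylor's formula, $J_q(\theta_q)$ is within a factor $\chi$ of $\|\theta_q-\theta^c_q\|_q^2/2$ there.

Fix any split $(n,m)$ and any $\theta\in B_r$, and write $x_q=\theta_q-\theta^c_q$. We construct a point at which $\Psi_{n,m}$ is not much larger than $\Psi_{n^\dagger,m^\dagger}(\theta)$. Set

$$v=\frac1m-u>0,\qquad\alpha=\frac1{mv}>1,\qquad\theta'_q=\theta_q^c+\frac{x_q}{1+n_qv}.$$

The extrapolated point in (4) has components

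$$\theta'_q+\alpha(\theta_q-\theta'_q)=\theta_q^c+\frac{1/n_q+1/m}{1/n_q+1/m-u}\,x_q,$$

so it lies in $B_{\kappa r}$ by (3). The Hessian bound and (4) give $D_\alpha(\theta\|\theta')\le\frac{\chi\alpha}2\sum_q\|\theta_q-\theta'_q\|_q^2$. Since $m\alpha=1/v$ and $m\alpha/(\alpha-1)=1/u$, Lemmas 1 and 2 yield

$$\begin{aligned}
\Lambda(n,m)\le\Psi_{n,m}(\theta')
&\le\frac\chi2\sum_q\frac{n_q+n_q^2v}{(1+n_qv)^2}\|x_q\|_q^2+\frac{G(\theta)}u\\
&=\frac\chi2\sum_q\frac{\|x_q\|_q^2}{1/n_q+1/m-u}+\frac{G(\theta)}u\\
&\le\chi^2\sum_q\frac{J_q(\theta_q)}{C_q-u}+\frac{G(\theta)}u
\ \le\ \chi^2\,\Gamma\,\Psi_{n^\dagger,m^\dagger}(\theta).
\end{aligned}$$

Take the supremum over $(n,m)$ and the infimum over $\theta\in B_r$. Lemma 2, applied to the split (7), gives (b) with $\lambda_0=\lambda_{B_r}$. For normal inputs we may take $\chi=1$ and let $r\to\infty$, which gives (a). □

For normal inputs, the data sizes can thus be chosen within a factor $\Gamma$ of optimal in the exponent, without solving the second-stage problem and without a pilot study.

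### 3.3 Recentering the Simulated Inputs

An input-choosing procedure can do better by forcing the mean of the simulated inputs to equal $\hat\theta$. This is classical moment matching (see Glasserman 2004, Section 4.5). Define

$$\Gamma^\circ:=1+\sum_{q=1}^Q\frac{c_q}{C_q}<\Gamma.\tag{9}$$

**Algorithm 1** (normal inputs)

1. Buy $N_q=\lfloor T/(\Gamma^\circ C_q)\rfloor$ observations from each source and compute $\hat\theta$.
2. Set $R=\lfloor T/(\Gamma^\circ c_0)\rfloor$. Draw independent standard normal vectors $Z_1,\dots,Z_R$, with mean $\bar Z$.
3. Execute the second-stage rule, using $\hat\theta+Z_r-\bar Z$ as the input of run $r$.

**Theorem 2** For normal inputs, any $K$ and any singletons $\Pi_R$, Algorithm 1 guarantees $1/\Gamma^\circ$.

*Proof.* Let $g(x)$ be the PFS of the rule when its inputs are $x+Z_r-\bar Z$. Algorithm 1 has PFS $\int g\,d\nu$, where $\nu$ is normal with mean $\theta^c$ and covariance blocks $I/N_q$.

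Fix a split $(n,m)$ and give it the budget $T'=R/m$. It buys $N_q'=\lfloor n_qT'\rfloor$ observations and also allows $R$ runs. Because $\bar Z$ is independent of the residuals $Z_r-\bar Z$, its PFS is $\int g\,d\nu'$, where $\nu'$ is normal with mean $\theta^c$ and covariance blocks $(1/N_q'+1/R)I$. By (3), the variance ratios satisfy

$$\tau_q:=\frac{1/N_q}{1/N'_q+1/R}\ \longrightarrow\ \frac{C_q}{c_0m(1/n_q+1/m)}\le s:=\frac1{c_0m}.$$

Take $t>s$, noting that $s>1$, and let $\alpha=t/(t-1)$. Then

$$\int\Big(\frac{d\nu}{d\nu'}\Big)^\alpha d\nu'=\prod_q\big[\tau_q^{\alpha-1}(\alpha-(\alpha-1)\tau_q)\big]^{-p_q/2}$$

is bounded for large $T$. As $0\le g\le1$, Hölder's inequality gives $\int g\,d\nu\le O(1)(\int g\,d\nu')^{1/t}$. Since $T'/T\to s/\Gamma^\circ$, the exponent of Algorithm 1 is at least $s\Lambda(n,m)/(t\Gamma^\circ)$. Let $t\downarrow s$ and take the supremum over splits. □

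## 4 LOWER BOUNDS

In this section the inputs are normal and $K=2$. The benchmark $\Lambda^*$ uses the rule that runs each system $\lfloor R/2\rfloor$ times and selects the larger sample mean. Enlarging $\Pi_R$ only increases $\Lambda^*$, so parts (a) and (b) below also hold for any larger $\Pi_R$.

**Theorem 3** In this setting the following hold.

(a) No output-only procedure guarantees more than $1/\Gamma$, even on instances with bounded outputs.

(b) No input-choosing procedure guarantees more than $1/\Gamma^\circ$, even on instances with bounded outputs.

(c) For every $\gamma>1/\Gamma$ and $\lambda>0$ there is $p_0$ such that, if all $p_q\ge p_0$, no output-only procedure satisfies $\Lambda_{\mathcal A}\ge\gamma\Lambda^*$ on all instances with $\Lambda^*\le\lambda$.

The constants in Theorems 1(a) and 2 are therefore exact. Parts (a) and (b) hold in every dimension, but use instances with large exponents. Part (c) shows that in high dimension the output-only bound persists on arbitrarily hard instances.

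### 4.1 Preliminaries

All our instances have $h_1=W$ and $h_2=-W$ for some $W=W(\xi,U)$. When system 1 is best, the benchmark errs only if a sum of $2\lfloor R/2\rfloor$ independent copies of $W$ is nonpositive. Chernoff's bound gives

$$G(\theta)\ge-\log\mathbb E_\theta e^{-tW},\qquad t\ge0.\tag{10}$$

Also, $\min_{y\ge0}\{ny^2+m(w-y)_+^2\}=w^2/(1/n+1/m)$ for $w>0$. Thus, for $0<\beta\le1$ and $\delta\ge0$, Lemma 2 and the sharpness of (3) give

$$G(\theta)\ge\frac\beta2\big(w-|\theta_q-\theta^c_q|\big)_+^2-\delta\ \text{ for all }\theta\quad\Longrightarrow\quad\Lambda^*\ge\frac{\beta w^2}{2C_q}-\frac\delta{c_0}.\tag{11}$$

We use the usual change of measure (Kaufmann et al. 2016, Degenne 2023). Take a *reference* instance, with law $\mathbb P_0$, in which $\theta^c=0$, system 2 is best and $\mathbb P_0\{\hat b=2\}\to1$. Let $N_q$ and $R$ now denote the procedure's random counts. Pass to a sequence of budgets along which $\mathbb E_0N_q/T\to\bar n_q$ and $\mathbb E_0R/T\to\bar m$. Then $\sum_qc_q\bar n_q+c_0\bar m\le1$.

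Consider an *alternative* instance, with parameter $\theta^c$, in which system 1 is best. Let $k_r$ be the KL divergence of the reference output from the alternative output, given the procedure's choice for run $r$. By the chain rule, the divergence between the two laws of the whole history is $\sum_q\mathbb E_0N_q|\theta_q^c|^2/2+\mathbb E_0\sum_rk_r$. By data processing, it is at least $\mathbb P_0\{\hat b=2\}\log(1/\mathbb P\{\hat b=2\})-\log2$. Hence, on the alternative,

$$\Lambda_{\mathcal A}\le\frac12\sum_q\bar n_q|\theta_q^c|^2+\liminf_T\frac1T\,\mathbb E_0\sum_rk_r,\tag{12}$$

where $T$ runs through the chosen sequence.

**Lemma 3** Let $\gamma>0$ and $\bar m\ge\gamma/c_0$. If $\bar n_q\bar m/(\bar n_q+\bar m)\ge\gamma/C_q$ for all $q$, then $\gamma\le1/\Gamma$. If $\bar n_q\ge\gamma/C_q$ for all $q$, then $\gamma\le1/\Gamma^\circ$.

*Proof.* In the first case, put $u=\gamma/\bar m\le c_0$. Then $\bar n_q\ge\gamma/(C_q-u)$, and the budget constraint gives $1\ge\gamma[c_0/u+\sum_qc_q/(C_q-u)]\ge\gamma\Gamma$. In the second case it gives $1\ge\gamma\Gamma^\circ$ directly. □

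The remaining difficulty is that a procedure can learn the sensitivity of the outputs by simulating at distant parameters. We hide the sensitivity first at a scale, and then in a coordinate, that the procedure rarely examines.

### 4.2 Proof of Parts (a) and (b)

Suppose that $\mathcal A$ guarantees $\gamma>0$ on instances with bounded outputs. Fix $\eta\in(0,1/2)$ and take $W=Y-\eta$ with $Y\in\{0,1\}$. The reference has $Y\equiv0$. Its benchmark never errs, so the guarantee implies $\mathbb P_0\{\hat b=2\}\to1$.

The alternatives depend on a large number $w$, and have $Y=0$ whenever $U\le e^{-w^2}$. Each $k_r$ is minus the logarithm of the conditional probability that $Y=0$, so $k_r\le w^2$. Let $\phi(\theta)=\mathbb P_\theta\{Y=0\}$. Taking $t=-\log\phi(\theta)$ in (10) gives the first inequality in

$$-(1-\eta)\log\phi(\theta)-\log2\le G(\theta)\le w^2.\tag{13}$$

The second holds because the benchmark errs when every run has $Y=0$. In each alternative below, $\phi(\theta^c)\to0$ as $w\to\infty$, so system 1 is best for large $w$.

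*An alternative that needs runs.* Let $\theta^c=0$ and $Y=\mathbf 1\{U>e^{-w^2}\}$. By (12), $\Lambda_{\mathcal A}\le\bar mw^2$. By (13) and Lemma 2, $\Lambda^*\ge((1-\eta)w^2-\log2)/c_0$. Letting $w\to\infty$ gives

$$\bar m\ge(1-\eta)\gamma/c_0.\tag{14}$$

*An alternative that needs data from source $q$.* Let $z$ and $\vartheta$ be the first coordinates of $\xi_q$ and $\theta_q$. The *location* of a run is the chosen $\vartheta$ in case (a), and the chosen $z$ in case (b).

For $w_j=(2/\eta)^j$, the intervals $(\eta w_j,2w_j)$ are disjoint. By a diagonal argument, pass to a subsequence of budgets along which, for each $j$, the $\mathbb P_0$-expected number of runs located in the $j$th interval, divided by $T$, has a limit $\mu_j$. Since $\sum_j\mu_j\le1/c_0$, we have $\mu_j\to0$.

Set $a=\bar m/(\bar n_q+\bar m)$ in case (a), and $a=1$ in case (b). With $w=w_j$, let the true value of $\vartheta$ be $aw$, let all other coordinates of $\theta^c$ vanish, and put

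$$Y=\mathbf 1\{|z-aw|<(1-\eta)w,\ U>e^{-w^2}\}.$$

Consider a run located outside $(\eta w,2w)$. In case (b), $Y=0$ surely, so $k_r=0$. In case (a), with $\Phi$ the standard normal distribution function, $\phi(\theta)\ge\Phi(-(1-a)w)$ if $\vartheta\le\eta w$, and $\phi(\theta)\ge1/2$ if $\vartheta\ge2w$. In both cases $k_r\le(1-a)^2w^2/2+o(w^2)$, uniformly over such runs. The remaining runs contribute at most $\mu_jw^2$ to (12). Therefore, as $j\to\infty$,

$$\Lambda_{\mathcal A}\le\frac{w^2}2\big[\bar n_qa^2+\bar m(1-a)^2+o(1)\big].$$

For the benchmark, let $d=((1-\eta)w-|\theta_q-\theta_q^c|)_+$. Then $\phi(\theta)\le e^{-w^2}+2\Phi(-d)\le2e^{-d^2/2}$. By (13), $G(\theta)\ge(1-\eta)d^2/2-2\log2$, and (11) gives

$$\Lambda^*\ge\frac{(1-\eta)^3w^2}{2C_q}-\frac{2\log2}{c_0}.$$

Comparing the two bounds and letting $j\to\infty$, we obtain

$$\bar n_qa^2+\bar m(1-a)^2\ge(1-\eta)^3\gamma/C_q.$$

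The left side is $\bar n_q\bar m/(\bar n_q+\bar m)$ in case (a), and $\bar n_q$ in case (b). Together with (14), this lets us apply Lemma 3 to $(1-\eta)^3\gamma$. Letting $\eta\to0$ proves both parts. □

### 4.3 Proof of Part (c)

We may assume $\gamma\le1$. Suppose that $\mathcal A$ has the stated property. Fix $w\in(0,1]$ with $2w^2/c_0\le\lambda$, and let $0<\eta<w/4$. Below, $O(\eta)$ has a constant depending only on the costs. The term $o(1)$ vanishes as $\min_qp_q\to\infty$ with $\eta$ fixed, uniformly in $\theta$ and in the procedure.

From $U$, generate a standard normal $V$ and an independent uniform $U'$. The reference has $W=V-\eta$. There $\Lambda^*=\eta^2/(2c_0)\in(0,\lambda]$, so $\mathbb P_0\{\hat b=2\}\to1$.

*An alternative that needs runs.* Let $\theta^c=0$ and $W=V+w$. Then $\Lambda^*=w^2/(2c_0)\le\lambda$, while (12) gives $\Lambda_{\mathcal A}\le\bar m(w+\eta)^2/2$. Hence

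$$\bar m\ge\frac{\gamma w^2}{c_0(w+\eta)^2}.\tag{15}$$

*Alternatives that need data from source $q$.* Now write $z=\xi_q$, $\vartheta=\theta_q$, $p=p_q$ and $a=\bar m/(\bar n_q+\bar m)$. In alternative $j\in\{1,\dots,p\}$, the true value of $\vartheta_j$ is $aw$ and all other coordinates of $\theta^c$ vanish. On the event

$$\Omega_j=\Big\{\sum_{l\ne j}z_l^2\le p+p^{2/3},\ U'>\eta\Big\}$$

set $W=z_j+(1-a)w$, and otherwise set $W=V-\eta$.

Under $\theta$, the law of $W$ is a mixture of $\mathcal N(\vartheta_j+(1-a)w,1)$, with weight $\omega_j=\mathbb P_\theta(\Omega_j)\le1-\eta$, and the reference law. KL divergence is convex, and the mixture density is at least $1-\omega_j$ times the reference density. A run at $\theta$ therefore has divergence

$$k^{(j)}(\theta)\le\min\Big\{\tfrac12\big(\vartheta_j+(1-a)w+\eta\big)^2,\ -\log(1-\omega_j)\Big\}.\tag{16}$$

We claim that

$$\frac1p\sum_{j=1}^pk^{(j)}(\theta)\le\frac12\big((1-a)w+2\eta\big)^2+o(1).\tag{17}$$

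If at most $p^{3/4}$ coordinates satisfy $|\vartheta_j|>\eta$, they contribute at most $p^{-1/4}\log(1/\eta)$ to the average, and the first bound in (16) handles the others. Otherwise $s_j:=\sum_{l\ne j}\vartheta_l^2\ge\eta^2(p^{3/4}-1)$ for every $j$. The sum in $\Omega_j$ has mean $p-1+s_j$ and variance at most $2p+4s_j$. For large $p$, Chebyshev's inequality gives

$$\omega_j\le\frac{2p+4s_j}{(s_j-1-p^{2/3})^2}=o(1),$$

and the second bound in (16) proves (17).

Sum (17) over runs and take expectations under $\mathbb P_0$. For each budget some $j$ is no larger than the average, and one $j$ has this property for infinitely many budgets. For that alternative, (12) gives

$$\Lambda_{\mathcal A}\le\frac{w^2}2\,\frac{\bar n_q\bar m}{\bar n_q+\bar m}+O(\eta)+o(1).\tag{18}$$

It remains to bound its benchmark. If $y:=|\theta_q-\theta_q^c|\le w$, then $s_j\le1$, and Chebyshev's inequality gives $\omega_j\ge1-\eta-o(1)$. In particular, the true mean $\omega_jw-(1-\omega_j)\eta$ is positive for large $p$, so system 1 is best. The first mixture component has mean at least $t:=w-y$, and hence

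$$\mathbb E_\theta e^{-tW}\le e^{-t^2/2}\big[1+e^2(\eta+o(1))\big].$$

By (10), $G\ge0$ and (11),

$$\Lambda^*\ge\frac{w^2}{2C_q}-O(\eta)-o(1).\tag{19}$$

The data-processing argument behind (12), applied to the benchmark rule at $\theta^c$, gives $G(\theta^c)\le k^{(j)}(\theta^c)\le2w^2$. Thus $\Lambda^*\le G(\theta^c)/c_0\le\lambda$, and the assumed property applies to this instance.

Choose $\gamma'\in(1/\Gamma,\gamma)$, then $\eta$ small, then $p_0$ large. By (15), (18) and (19), the first case of Lemma 3 holds with $\gamma'$. This gives $\gamma'\le1/\Gamma$, a contradiction. □

## 5 EXAMPLES

Table 1 evaluates the constants for one normal source.

*Table 1: The cost-only split and the best possible guarantees.*

| $c_1/c_0$ | 0.01 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Data share $\rho$ | 0.045 | 0.250 | 0.293 | 0.380 | 0.455 |
| Output-only, $1/\Gamma$ | 0.955 | 0.750 | 0.707 | 0.620 | 0.545 |
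| Input-choosing, $1/\Gamma^\circ$ | 0.992 | 0.800 | 0.745 | 0.634 | 0.548 |

The allocation formula behind OCBAIU has no positive guarantee. Let $\xi\sim\mathcal N(\theta,1)$, $h_1=-h_2=\cos\xi$ and $\theta^c=\epsilon\in(0,\pi/4)$. The mean of system 1 is $e^{-1/2}\cos\theta$. Its derivative at $\theta^c$ is $O(\epsilon)$, while the output variance stays bounded away from zero. With exact ingredients, formula (17) of Wu and Zhou (2017) divides the runs equally and sets $n=O(\epsilon)$. Since $G(\pi)=0$, Lemma 2 bounds its exponent by $n\pi^2/2=O(\epsilon)$. On the other hand, Hoeffding's inequality gives $G(\theta)\ge1/(8e)$ for $|\theta|\le\pi/3$. The cost-only split therefore has exponent at least $\min\{n^\dagger\pi^2/288,\ m^\dagger/(8e)\}$ for every such $\epsilon$.

The experiment of Wu and Zhou (2017) uses cost ratios 10 and 2, with $c_0=1$. Formula (8) gives $N/T=0.038$ and $0.146$. The first is close to $0.04$, the best value they report for that case. The second is below the value of about $0.2$ chosen by OCBAIU. This is only a comparison with their reported values, and our exponent guarantees say nothing about it. Their outputs are negative quadratics of exponential inputs, so one input of order $\sqrt R$ can overturn a sample mean. With fixed proportions this gives $G(\theta^c)=0$, and by Corollary 1 the PFS does not decay exponentially. The variance comparison of Section 3.2 still applies.

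## 6 CONCLUSION AND FUTURE WORK

For normal inputs with known covariance, we have determined how much of the best two-stage exponent can be guaranteed. The fraction is $1/\Gamma$ for output-only procedures and $1/\Gamma^\circ$ for input-choosing procedures. Both are attained by buying all data in advance, in amounts set by the costs, and for two systems no multi-stage procedure improves them. Adaptation may still help on particular instances and at finite budgets.

Two questions remain open. One is the exact constant for other exponential families, without the restriction to small exponents. The other is the case in which a run consumes a random number of input variates.
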